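# The exact cost of inequality constraints for averaged projected stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected stochastic gradient descent (PSGD) is the standard way to impose a known constraint in online estimation. For linear-equality constraints, Liu, Yuan and Shang showed that averaged PSGD has a limit law free of the learning rate, and that in likelihood models the constraint never reduces efficiency. We determine how badly both properties fail for inequality constraints. Fix any regular loss, with gradient covariance $S$ and smallest Hessian eigenvalue $\mu$. After optimizing over all learning rates and averaging weights, the worst asymptotic risk over correct compact convex constraints is exactly $\mathrm{tr}(S)/\mu^2$. A single sign constraint can already inflate the risk by the order of the condition number. If the scale of the learning rate is uncertain by a factor $\Lambda$, the risk is multiplied further by $(1/4+o(1))\log\Lambda$, and the constant $1/4$ is sharp.

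## 1. Introduction

Stochastic gradient descent (SGD), which goes back to Robbins and Monro [15], updates an estimate from one observation at a time. Averaging its iterates gives the averaged SGD (ASGD) estimate of Ruppert [16] and Polyak and Juditsky [13]. Its asymptotic covariance is $G^{-1}SG^{-1}$, where $G$ is the Hessian and $S$ is the gradient covariance at the truth. This is also the covariance of the offline M-estimate, and it is reached without knowing $G$.

A second line of work bounds the error uniformly over a class of objectives. For a $\mu$-strongly convex objective and gradients of second moment $\sigma^2$, PSGD with learning rate $1/(\mu t)$ has squared error of order $\sigma^2/(\mu^2T)$ after $T$ steps [3, 11, 14]. Nguyen, Nguyen and van Dijk [12] proved lower bounds of this order for SGD. Exact worst-case results for the last iterate on smooth convex objectives were obtained recently in [4, 8]. These lower bounds are proved on specially chosen objectives. For a given loss, $\mathrm{tr}(S)/\mu^2$ can be far larger than $\mathrm{tr}(G^{-1}SG^{-1})$. Jiang and Pananjady [9] showed that ASGD can miss the smaller value in finite samples, although it attains it in the limit.

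Now suppose the truth is known to satisfy a constraint. Liu, Yuan and Shang [10] treated the linear equality $B\theta^*=b$. They showed that averaged PSGD has asymptotic covariance $(PGP)^-S(PGP)^-$, where $P$ projects onto $\mathrm{Ker}(B)$ and the superscript denotes the Moore–Penrose inverse. The limit does not depend on the scale of the learning rate. When $S$ is proportional to $G$, it is no larger than the covariance of ASGD.

For inequalities, asymptotically optimal procedures were obtained by Duchi and Ruan [6] and by Davis, Drusvyatskiy and Jiang [5] under strict complementarity. That condition fails for an active inequality in the setting of [10], because the truth is the unconstrained minimizer and all Lagrange multipliers vanish. Two earlier results on boundary effects are closest to ours. Buche and Kushner [2] derived reflected diffusion limits for normalized iterates. Rakhlin, Shamir and Sridharan [14] observed that averaging can hurt at a corner: in an example with nonzero gradient at the optimum, rates $c/t$ with uniform weights lose a factor $\log T$ in objective value. Neither result determines what other learning rates and weights can achieve.

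This paper settles that question in the worst case over constraints. There are three contributions.

(i) For every loss satisfying the assumptions of [10], the optimally tuned asymptotic risk, maximized over correct compact convex constraints, equals $\mathrm{tr}(S)/\lambda_{\min}(G)^2$. The classical worst-case bound is therefore exact for each individual loss.

(ii) In a bivariate Gaussian likelihood model, a correct sign constraint on one coordinate biases the other. The bias, measured in standard errors, is of the order of the square root of the condition number.

(iii) If one tuning must serve a range of scales of ratio $\Lambda$, the value in (i) is multiplied by $(1/4+o(1))\log\Lambda$.

Section 2 defines the estimates and their risk. Section 3 presents (i) and (ii), and Section 4 presents (iii). The proofs are in the appendix.

## 2. Problem formulation

Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. The parameter of interest is
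$$\theta^*=\operatorname*{argmin}_{\theta\in\mathbb R^p}L(\theta),\qquad L(\theta)=\mathrm E[l(\theta,Z)],$$
and it is known to lie in a closed convex set $C$. Let $\Pi_C$ be the Euclidean projection onto $C$. Starting from a fixed $\theta_0\in C\setminus\{\theta^*\}$, define
$$\theta_t=\Pi_C\big(\theta_{t-1}-\gamma_t\nabla l(\theta_{t-1},Z_t)\big),\qquad \hat\theta_T(\gamma,w)=\sum_{t=0}^Tw_t\theta_t.\tag{2.1}$$

A *tuning* $(\gamma,w)$ consists of nonrandom rates $\gamma_1,\ldots,\gamma_T\ge0$ and nonrandom weights $w_0,\ldots,w_T\ge0$ that sum to one. It may depend on $T$, $C$, $\theta_0$, the loss and the distribution of $Z$. Uniform averaging, suffix averaging and the last iterate are all included, and the rates need not be monotone or bounded. The optimally tuned risk is
$$\mathcal R_T(C)=T\inf_{\gamma,w}\mathrm E\|\hat\theta_T(\gamma,w)-\theta^*\|^2 .$$
Unless $\theta_0$ is specified, the results hold for each choice of it.

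We write $G=\nabla^2L(\theta^*)$ and $S=\mathrm E[\nabla l(\theta^*,Z)\nabla l^\top(\theta^*,Z)]$. Three standard models will serve as illustrations.

**Example 1** (Mean estimation). Let $Z\sim N(\theta^*,\Sigma)$ with $\Sigma$ positive definite, and $l(\theta,z)=\|z-\theta\|^2/2$. Then $G=I$ and $S=\Sigma$.

**Example 2** (Linear regression). Let $Y=X^\top\theta^*+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$, $\mathrm E\|X\|^4<\infty$ and $\mathrm E(XX^\top)$ is positive definite. The loss $(y-x^\top\theta)^2/2$ gives $G=S=\mathrm E(XX^\top)$.

**Example 3** (Logistic regression). For a correctly specified logistic model with the same covariates, the negative log likelihood again gives $G=S$.

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm, $I(\cdot)$ is an indicator, and $\mu=\lambda_{\min}(G)$. The dual of a cone $D$ is $D^*=\{v:v^\top x\ge0\text{ for all }x\in D\}$.

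## 3. Optimally tuned projected averaging

We need one assumption on the loss. The lower bounds also need one on the constraint.

**Assumption A1.**

(i) $L$ is convex and continuously differentiable, $\theta^*$ is its unique minimizer, and $\nabla L(\theta)=\mathrm E[\nabla l(\theta,Z)]$.

(ii) $\nabla L(\theta)=G(\theta-\theta^*)+o(\|\theta-\theta^*\|)$ as $\theta\to\theta^*$, and $G$ is positive definite.

(iii) $\mathrm E\|\nabla l(\theta,Z)\|^2$ is bounded on bounded sets, $\mathrm E\|\nabla l(\theta,Z)-\nabla l(\theta^*,Z)\|^2\to0$ as $\theta\to\theta^*$, and $S$ is positive definite.

**Assumption A2.** The set $C$ is compact and convex. There are a closed convex cone $D$, a unit vector $e$ in the interior of $D$, and constants $c_0,c_1\in(0,1]$ such that:

(i) $C-\theta^*$ and $D$ coincide in a neighborhood of the origin.

(ii) $x^\top y\ge c_0\|x\|\|y\|$ for all $x,y\in D$.

(iii) $\Pr(e^\top\nabla l(\theta,Z)\le-c_1)\ge c_1$ for all $\theta\in C$.

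**Remark 1.** Assumption A1 follows from the corresponding assumption in [10]. Assumptions A2(i) and A2(ii) say that $\theta^*$ is an acute vertex of $C$. Assumption A2(iii) prevents one enormous step from landing on that vertex with certainty. For given $D$ and $e$, it holds whenever $C$ is small enough. In Examples 1–3 it holds for every compact $C$.

Define
$$\mu_D=\sup_{x,y\in D\setminus\{0\}}\frac{x^\top Gy}{x^\top y}\in[\mu,\ \|G\|/c_0].$$

**Theorem 1.** *Under Assumptions A1 and A2,*
$$\lim_{A\to\infty}\ \liminf_{T\to\infty}\ \inf_{\gamma,w}\ \mathrm E\min\big\{T\|\hat\theta_T(\gamma,w)-\theta^*\|^2,\ A^2\big\}\ \ge\ \frac{\mathrm{tr}(S)}{\mu_D^2}.$$
*In particular, $\liminf_T\mathcal R_T(C)\ge\mathrm{tr}(S)/\mu_D^2$.*

Because of the truncation, the bound also applies to limiting distributions. If $\sqrt T(\hat\theta_T-\theta^*)$ converges in law to $\xi$ along some sequence of tunings, then $\mathrm E\|\xi\|^2\ge\mathrm{tr}(S)/\mu_D^2$. Choosing a narrow cone makes the bound exact.

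**Theorem 2.** *Suppose Assumption A1 holds.*

*(i) For every compact convex $C$ containing $\theta^*$, $\limsup_T\mathcal R_T(C)\le\mathrm{tr}(S)/\mu^2$.*

*(ii) For every $\epsilon>0$, some simplex satisfies Assumption A2 with $\mu_D\le\mu+\epsilon$.*

*Consequently, with suprema over compact convex sets that properly contain $\{\theta^*\}$,*
$$\sup_C\liminf_{T\to\infty}\mathcal R_T(C)=\sup_C\limsup_{T\to\infty}\mathcal R_T(C)=\frac{\mathrm{tr}(S)}{\mu^2}.$$

Part (i) is the classical argument of [3, 11], adapted to our assumptions. The new content is that no tuning improves on it, whatever the loss.

The mechanism is geometric. The correction made by projecting onto a cone is orthogonal to the new iterate, so it hardly reduces the distance to the vertex. Noise in all $p$ directions therefore increases that distance. Meanwhile a narrow cone holds the iterate in the direction where the restoring force is weakest.

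We have $\mathrm{tr}(S)/\mu^2>\mathrm{tr}(G^{-1}SG^{-1})$ unless $G$ is a multiple of the identity. Apart from that case, some correct constraint makes every tuning worse than ignoring the constraint. If $S$ is proportional to $G$, the ratio of the two values is at least $\|G\|/(p\mu)$. Under the same condition, Lemma 1 of [10] shows that equality constraints never hurt.

**Remark 2.** If $C$ lies in an affine set $\{B\theta=b\}$, then (2.1) is PSGD inside that set with gradients $P\nabla l$. Theorems 1, 2 and 4 apply there, with $G$ and $S$ replaced by the restrictions of $PGP$ and $PSP$ to $\mathrm{Ker}(B)$.

**Example 1** (Continued). Here $\mu_D=\mu=1$, so $\mathcal R_T(C)\to\mathrm{tr}(\Sigma)$ at every acute vertex of a full-dimensional polytope. The best tuning gains nothing over the sample mean, however narrow the polytope is.

**Example 2** (Continued). Let $p=2$, $\theta^*=0$ and $G=\mathrm{Diag}(1,\kappa)$ with $\kappa\ge1$. The asymptotic covariance of ASGD has trace $1+1/\kappa$. Under the equality $\theta^{(2)}=0$, the trace in [10] is $1$. Now consider the triangle
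$$C=\{\theta:\ \sqrt\kappa\,|\theta^{(2)}|\le\delta\theta^{(1)},\ \theta^{(1)}\le1\},\qquad 0<\delta<1 .$$
Its cone has $\mu_D\le1+\delta^2$, so $\liminf_T\mathcal R_T(C)\ge(1+\kappa)/(1+\delta^2)^2$. As $\delta\to0$, the triangle approaches the line $\theta^{(2)}=0$, yet the asymptotic risk approaches $1+\kappa$.

An acute vertex is not needed for a loss of this order. Consider $Z\sim N(\theta^*,G^{-1})$ with the likelihood loss $l(\theta,z)=(z-\theta)^\top G(z-\theta)/2$, where
$$G=S=\begin{pmatrix}1&-\varrho\sqrt\kappa\\-\varrho\sqrt\kappa&\kappa\end{pmatrix},\qquad \kappa\ge1,\quad 0<\varrho<1.\tag{3.1}$$
The coordinates of $Z$ have correlation $\varrho$ and variance ratio $\kappa$.

**Theorem 3.** *In model (3.1), let $C=\{\theta:\theta^{(2)}\ge0\}$, $\theta^*=0$ and $\theta_0=(1,1)^\top$. For every $T$ and every tuning with $\max_t\gamma_t\le1/\|G\|$,*
$$\mathrm E\,\hat\theta_T^{(1)}\ \ge\ \frac{\varrho\sqrt\kappa}{\sqrt{9\pi T+4\pi+\varrho^2\kappa}} .$$

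The first coordinate has asymptotic variance $1/(1-\varrho^2)$ under ASGD, and $1$ under the equality $\theta^{(2)}=0$. Under the inequality, $T$ times its squared bias is asymptotically at least $\varrho^2\kappa/(9\pi)$. For fixed $\varrho$, this has the same order as $\mathrm{tr}(S)/\mu^2$.

**Remark 3.** These lower bounds concern the estimates (2.1). They do not cover data-dependent rates, matrix-valued rates or negative weights, and they are not information bounds. For instance, projecting the unconstrained ASGD estimate once, at the end, gives a feasible estimate that is at least as close to $\theta^*$ as ASGD.

## 4. Unknown scale of the learning rate

Theorem 2(i) uses rates that depend on $\mu$. In contrast, the limit in [10] is unchanged when all rates are multiplied by a constant $\lambda$. This is the same as multiplying the loss by $\lambda$, which changes neither $G^{-1}SG^{-1}$ nor $\mathrm{tr}(S)/\mu^2$. To measure the cost of not knowing the scale, define
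$$\mathcal R_T(C,\Lambda)=T\inf_{\gamma,w}\ \sup_{1\le\lambda\le\Lambda}\mathrm E\|\hat\theta_T(\lambda\gamma,w)-\theta^*\|^2 .$$

**Theorem 4.** *Suppose Assumption A1 holds.*

*(i) For every compact convex $C$ containing $\theta^*$,*
$$\limsup_{\Lambda\to\infty}\limsup_{T\to\infty}\frac{\mathcal R_T(C,\Lambda)}{\log\Lambda}\le\frac{\mathrm{tr}(S)}{4\mu^2}.$$

*(ii) Under Assumption A2,*
$$\liminf_{\Lambda\to\infty}\liminf_{T\to\infty}\frac{\mathcal R_T(C,\Lambda)}{\log\Lambda}\ge\frac{\mathrm{tr}(S)}{4\mu_D^2}.$$

By Theorem 2(ii), the two constants agree in the worst case over $C$. When $G=\mu I$, they agree for each $C$ satisfying Assumption A2. In particular, the logarithm is unavoidable for a scalar normal mean that is known to lie in $[0,1]$ and equals $0$.

The upper bound uses the last iterate, with rates that eventually decay geometrically. Ge, Kakade, Kidambi and Netrapalli [7] showed that geometric decay brings the last iterate within logarithmic factors of optimality in unconstrained least squares. Attia and Koren [1] studied multiplicative misspecification for convex objectives. They obtained a factor of order $\sqrt{\log\Lambda}$ in objective value by annealing, and proved lower bounds for particular schedules. Theorem 4 gives a lower bound for all schedules and weights, with the exact constant.

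## Appendix

Section A.1 contains two geometric lemmas, and Sections A.2–A.5 prove Theorems 1–4. We translate so that $\theta^*=0$, and write $g(\theta)=\nabla l(\theta,Z)$ and $\sigma^2=\mathrm{tr}(S)=\mathrm E\|g(0)\|^2$. By convexity, Assumption A2(i) implies $C\subset D$.

### A.1. Preliminary lemmas

**Lemma A.1.** *Let $C'$ be closed and convex, $x'=\Pi_{C'}(y)$ and $N=x'-y$.*

*(i) For every $x\in C'$, both $\|x'-x\|$ and $\|N\|$ are at most $\|y-x\|$.*

*(ii) If $C'$ coincides with $D$ near $x'$, then $N\in D^*$, $N^\top x'=0$ and $\|x'\|^2=\|y\|^2-\|N\|^2$.*

**Proof.** Part (i) is standard. For (ii), apply the projection inequality $N^\top(z-x')\ge0$ to $z=x'+\delta v$ with $v\in D$, and to $z=(1\pm\delta)x'$, for small $\delta>0$. ∎

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. Put $\omega(s)=-c_0\int_0^sz\chi'(z)\,dz$ and $\phi(s)=2\int_0^sz\chi(z)\,dz$. For $\alpha\in(0,1]$, define
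$$H(x,m)=\big[\chi(\|x\|)x+\omega(\|x\|)e\big]^\top m+\alpha\phi(\|x\|).$$
This function is smooth in $x$. It equals $x^\top m+\alpha\|x\|^2$ for $\|x\|\le1/2$ and is constant in $x$ for $\|x\|\ge1$. It is affine in $m$, with slope in $D$ when $x\in D$. Derivatives of $H$ are always taken in $x$.

**Lemma A.2.** *Under Assumption A2(ii), the following hold for $x,m\in D$, with $c_2=c_0^2/2$.*

*(i) $c_2\min\{\|x\|,1\}\|m\|\le H(x,m)\le\min\{x^\top m+\alpha\|x\|,\ \|m\|+\alpha\}$.*

*(ii) $\nabla H(x,m)-\chi(\|x\|)(m+2\alpha x)$ is a nonpositive multiple of $x$.*

**Proof.** Let $s=\|x\|$. Since $\chi'$ is supported in $[1/2,1]$,
$$\tfrac12c_0(1-\chi(s))\le\omega(s)\le c_0\min\{s,1\}(1-\chi(s)).$$
Also $0\le\phi(s)\le\min\{s,1\}$, $c_0\|m\|\le e^\top m\le\|m\|$ and $c_0s\|m\|\le x^\top m\le s\|m\|$. These inequalities give (i). For $x\ne0$, the difference in (ii) equals $\chi'(s)(x^\top m-c_0s\,e^\top m)x/s$, and the bracket is nonnegative. For $x=0$ it vanishes. ∎

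### A.2. Proof of Theorem 1

We first outline the idea. As in the Cramér–Rao inequality, we correlate the estimate with a score and apply the Cauchy–Schwarz inequality. The score is replaced by a random walk that is itself projected onto $D$. Both processes then stay in $D$, and both projection corrections lie in $D^*$, so neither correction can reduce their inner product. The function $H$ is a truncated version of this inner product. Its quadratic term handles learning rates that are too large.

Fix $\epsilon\in(0,1/2)$ and put $\nu=\mu_D+3\epsilon$. By truncating, centering and normalizing $-g(0)$, choose a bounded random vector $\eta=\eta(Z)$ with
$$\mathrm E\eta=0,\qquad \mathrm E\|\eta\|^2=1,\qquad -\mathrm E[g(0)^\top\eta]>(1-\epsilon)\sigma .$$
Choose $r_0\in(0,1]$ so that $D$ contains the closed ball of radius $r_0$ about $e$, and set
$$\alpha=\min\{\epsilon r_0/2,\ c_0\epsilon,\ c_0\epsilon^2/(8\|G\|)\}.$$
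The letter $K$ denotes constants that depend only on the model, $C$ and these choices.

For real $A,n\ge1$, put $\rho=A/\sqrt n$. Given $x\in C/\rho$, $m\in\epsilon e+D$, $a\in[0,2]$ and a rate $\gamma\ge0$, one rescaled step is
$$\tau=\gamma/\rho,\quad g=g(\rho x),\quad y=x-\tau g,\quad x'=\Pi_{C/\rho}(y),\quad m'=m+a\eta/\sqrt n .$$

**Lemma A.3.** *Under Assumptions A1 and A2, there are constants $c>0$ and $k,A_0\ge1$ with the following property. For each $\zeta>0$ there is $\tau_0>0$ such that, for each $A\ge A_0$ and all sufficiently large $n$, the following hold for all $x,m,a,\gamma$ as above.*

*(i) $\mathrm EH(x',m')\ge c\min\{\tau,1\}$.*

*(ii) If $\tau\le\tau_0$, then*
$$\mathrm EH(x',m')\ge\big[1-(\nu-\epsilon)\gamma-k\tau^2\big]H(x,m)+\frac{(1-\epsilon)\sigma a\gamma}{A}+(c-\zeta\|m\|)\tau^2 .$$

**Proof.** Note that $\|m\|\ge e^\top m\ge\epsilon$. For large $n$, the set $C/\rho$ coincides with $D$ on the ball of radius $2$, and $\|m'-m\|\le\epsilon r_0/2$. Hence $\|m\|/2\le\|m'\|\le2\|m\|$, and $D$ contains the ball of radius $\alpha$ about $m'$. In particular $H(x',m')\ge0$. Write $N=x'-y$.

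On the event $e^\top g\le-c_1$, either $\|x'\|\ge1$, or Lemma A.1(ii) gives $\|x'\|\ge e^\top x'\ge e^\top y\ge c_1\tau$. By Lemma A.2(i), statement (i) holds with
$$c=\min\{c_1^2c_2\epsilon/2,\ \alpha\sigma^2/2\}.$$

For (ii), put $v=\nabla L(\rho x)/\rho$, so that $\tau\,\mathrm Eg=\gamma v$. We first show that, for large $n$,
$$v^\top\nabla H(x,m)\le(\mu_D+\epsilon)H(x,m).\tag{A.1}$$
The left side vanishes if $\|x\|>1$. Uniformly in $\|x\|\le1$, we have $\|v-Gx\|=o(1)\|x\|$ as $n\to\infty$. For large $n$, Assumption A2(ii) then gives
$$v^\top m\le(\mu_D+\epsilon/2)\,x^\top m,\qquad 0\le2\alpha x^\top v\le4\alpha\|G\|\|x\|\le\frac{4\alpha\|G\|}{c_0\epsilon}x^\top m\le\frac\epsilon2x^\top m .$$
Now (A.1) follows from Lemma A.2(ii) and $\chi(\|x\|)x^\top m\le H(x,m)$.

*Case 1: $\|x\|\le1/4$.* If $\tau\|g\|\le1/4$, then $\|x'\|\le1/2$ and $\|N\|\le1/4$. Since $N\in D^*$ and $D$ contains the ball of radius $\alpha$ about $m'$, we have $N^\top m'\ge\alpha\|N\|\ge\alpha\|N\|^2$. Thus
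$$H(x',m')=y^\top m'+\alpha\|y\|^2+N^\top m'-\alpha\|N\|^2\ge y^\top m'+\alpha\|y\|^2 .$$
If $\tau\|g\|>1/4$, then $\|y\|\le2\tau\|g\|\le8\tau^2\|g\|^2$, so $y^\top m'+\alpha\|y\|^2\le K\tau^2\|g\|^2\|m\|$. Taking expectations and using $\tau/\sqrt n=\gamma/A$, we obtain
$$\begin{aligned}\mathrm EH(x',m')\ge{}&H(x,m)-\gamma v^\top\nabla H(x,m)-\frac{a\gamma}A\mathrm E(g^\top\eta)+\alpha\tau^2\mathrm E\|g\|^2\\&-K\tau^2\|m\|\,\mathrm E\big[\|g\|^2I(\tau_0\|g\|>1/4)\big].\end{aligned}$$

As $n\to\infty$, $g\to g(0)$ in mean square, uniformly in $\|x\|\le1/4$. So $-\mathrm E(g^\top\eta)\ge(1-\epsilon)\sigma$ and $\mathrm E\|g\|^2\ge\sigma^2/2$ for large $n$. Moreover,
$$\|g\|^2I(\tau_0\|g\|>1/4)\le4\|g(0)\|^2I(\tau_0\|g(0)\|>1/8)+4\|g-g(0)\|^2 .$$
Choose $\tau_0$ small, independently of $A$, and then $n$ large, so that the expectation of the right side is at most $\zeta/K$. Together with (A.1), this proves (ii) in Case 1.

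*Case 2: $\|x\|>1/4$.* The Hessian of $H(\cdot,m')$ is bounded by $K\|m\|$. Since $x'-x=-\tau g+N$, Taylor's formula and Lemma A.1(i) give
$$H(x',m')\ge H(x,m')-\tau g^\top\nabla H(x,m')+N^\top\nabla H(x',m')-K\tau^2\|g\|^2\|m\| .$$
The third term vanishes if $\|x'\|\ge1$. Otherwise it equals $\chi(\|x'\|)N^\top m'\ge0$, by Lemmas A.1(ii) and A.2(ii). Also $\|\nabla H(x,m')-\nabla H(x,m)\|\le K/\sqrt n$, and $\mathrm E\|g\|^2\le K$ because $C$ is compact. Hence (A.1) yields
$$\mathrm EH(x',m')\ge[1-(\mu_D+\epsilon)\gamma]H(x,m)-K\gamma/A-K\tau^2\|m\| .$$
In this case $H(x,m)\ge c_2\|m\|/4\ge c_2\epsilon/4$. We can therefore choose $A_0$ and $k$ so that $\epsilon H(x,m)\ge(K+2\sigma)/A_0$ and $kH(x,m)\ge K\|m\|+c$. This proves (ii). ∎

The next lemma is the common part of the proofs of Theorems 1 and 4. Let $M\ge6$. Given rates $\gamma_t$ and nonrandom numbers $a_1,\ldots,a_T\in[0,2]$, put $\gamma_0=a_0=0$ and
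$$u_t=\nu\sum_{s=0}^t\gamma_s,\qquad W_t=\{s:0\le s\le t,\ u_t-u_s\le M\}.$$
Call $t$ *regular* if $u_t>M$ and $\sum_{s\in W_t}\gamma_s^2\le A^2/n$. Set $\beta_t=1$ if $t$ is not regular. Otherwise set
$$\beta_t=\min\Big\{1,\ \sum_{s\in W_t}\nu\gamma_sa_s\exp(u_s-u_t)\Big\}.$$

**Lemma A.4.** *Under Assumptions A1 and A2, for each $M\ge6$ there are $A$ and $n_0$ with the following property. For all $n\ge n_0$, all $T$, all tunings and all $(a_t)$ with $\sum_ta_t^2\le Mn$,*
$$\Big[\mathrm E\min\{n\|\hat\theta_T\|^2,A^2\}\Big]^{1/2}\bigg[\Big(\frac1n\sum_{t=1}^Ta_t^2\Big)^{1/2}+2\epsilon\bigg]\ge\frac{(1-\epsilon)^2\sigma}{\nu}\sum_{t=0}^Tw_t\beta_t .$$

**Proof.** *Step 1: the projected score.* Define
$$U_0=0,\qquad U_t=\Pi_D\big(U_{t-1}+a_t\eta(Z_t)/\sqrt n\big),\qquad m_t=\epsilon e+U_t .$$
By Lemma A.1(ii), $\mathrm E\|U_t\|^2\le\sum_{s\le t}a_s^2/n\le M$ and $m_t-m_{t-1}-a_t\eta(Z_t)/\sqrt n\in D^*$.

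Put $x_t=\theta_t/\rho$ and $h_t=A\,\mathrm EH(x_t,m_t)\ge0$. The slope of $H(x_t,\cdot)$ lies in $D$, and $\eta(Z_s)$ is centered and independent of $x_t$ for $s>t$. Therefore
$$H(x_t,m_t)\ge H\big(x_t,m_{t-1}+a_t\eta(Z_t)/\sqrt n\big),\qquad A\,\mathrm EH(x_t,m_T)\ge h_t.\tag{A.2}$$

*Step 2: a recursion for $h_t$.* Take $\zeta=c/(2+2\sqrt M)$ in Lemma A.3, so that $\zeta\,\mathrm E\|m_t\|\le c/2$. Decrease $\tau_0$ until $k\tau_0^2\le\epsilon/(2\nu)$. Let $\tau_t=\gamma_t/\rho$. Define $q_t=k\tau_t^2$ if $t\ge1$ and $\tau_t\le\tau_0$, and $q_t=1$ otherwise.

In the first case $\gamma_t\le\tau_0\rho$, so $\nu q_t+\nu^2\gamma_t/2\le\epsilon$ for large $n$. This implies
$$1-(\nu-\epsilon)\gamma_t-q_t\ge(1-q_t)\exp(-\nu\gamma_t).$$
For large $n$ we also have $\|x_0\|\ge1$, and hence $h_0\ge c_2\epsilon A$.

Put $c_3=\min\{c/(2k),c\tau_0,c_2\epsilon\}$, which does not depend on $A$. Apply Lemma A.3 conditionally on $Z_1,\ldots,Z_{t-1}$, using part (i) when $\tau_t>\tau_0$. With (A.2) and the convention $h_{-1}=0$, we get, for all $t\ge0$,
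$$h_t\ge(1-q_t)\big[\exp(-\nu\gamma_t)h_{t-1}+(1-\epsilon)\sigma a_t\gamma_t\big]+q_tc_3A .$$

*Step 3: a bound at every time.* Let $Q_t=\prod_{s\in W_t}(1-q_s)$. Iterating the recursion over $W_t$ gives
$$h_t\ge Q_t(1-\epsilon)\sigma\sum_{s\in W_t}\gamma_sa_s\exp(u_s-u_t)+(1-Q_t)\exp(-M)c_3A .$$
Fix $A\ge A_0$ with $\epsilon\exp(-M)c_3A\ge\sigma/\nu$, and then fix $n_0$ large enough for the preceding steps.

If $Q_t\le1-\epsilon$, then $h_t\ge\sigma/\nu$. If $Q_t>1-\epsilon$, then $q_s<1$ throughout $W_t$. It follows that $0\notin W_t$ and $\sum_{s\in W_t}\tau_s^2\le\sum_{s\in W_t}q_s\le-\log Q_t\le1$, so $t$ is regular. In both cases,
$$h_t\ge(1-\epsilon)^2\sigma\beta_t/\nu.\tag{A.3}$$

*Step 4: averaging.* Let $\hat x=\sum_tw_tx_t$. Assumption A2(ii) gives $\sum_tw_t\|x_t\|\le e^\top\hat x/c_0\le\|\hat x\|/c_0$. By Lemma A.2(i) and $\alpha\le c_0\epsilon$,
$$A\sum_tw_tH(x_t,m_T)\le A\min\{\|\hat x\|,1\}(\|m_T\|+\epsilon)\le\min\{\sqrt n\|\hat\theta_T\|,A\}(\|U_T\|+2\epsilon).$$
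Take expectations, and use (A.2), (A.3) and the Cauchy–Schwarz inequality. ∎

Suppose $t$ is regular, and write $z_s=u_t-u_s$. The intervals $[z_s,z_{s-1}]$, $s\in W_t$, have lengths $\nu\gamma_s\le\nu A/\sqrt n$. They partition an interval $[0,M']$ with $M<M'\le M+\nu A/\sqrt n$. Hence, for each continuous function $F$,
$$\sum_{s\in W_t}\nu\gamma_sF(z_s)=\int_0^MF(z)\,dz+o(1)\qquad(n\to\infty),\tag{A.4}$$
uniformly over the rates and the regular indices.

To prove Theorem 1, take $n=T$ and $a_t=1$ for $t\ge1$. By (A.4), $\min_t\beta_t\ge1-\exp(-M)-o(1)$, uniformly over tunings. Lemma A.4 gives
$$\liminf_{T\to\infty}\inf_{\gamma,w}\mathrm E\min\{T\|\hat\theta_T\|^2,A^2\}\ge\bigg[\frac{(1-\epsilon)^2(1-\exp(-M))\,\sigma}{(1+2\epsilon)(\mu_D+3\epsilon)}\bigg]^2 .$$
The left side is nondecreasing in $A$, so its limit as $A\to\infty$ obeys the same bound. Let $M\to\infty$ and $\epsilon\to0$. ∎

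### A.3. Proof of Theorem 2

**Lemma A.5.** *Suppose Assumption A1 holds and $C\ni0$ is compact and convex. For each $\epsilon\in(0,\mu/2)$ there are $\bar\gamma>0$ and a continuous function $V$, with $V(\theta)\ge\|\theta\|^2$ on $C$, such that*
$$\mathrm EV\big(\Pi_C(\theta-\gamma g(\theta))\big)\le[1-2(\mu-2\epsilon)\gamma]V(\theta)+(\sigma^2+\epsilon)\gamma^2$$
*for all $\theta\in C$ and $0\le\gamma\le\bar\gamma$.*

**Proof.** Choose $r>0$ such that $\theta^\top\nabla L(\theta)\ge(\mu-\epsilon)\|\theta\|^2$ for $\|\theta\|\le r$. By convexity and compactness, there is $c'>0$ with $\theta^\top\nabla L(\theta)\ge L(\theta)-L(0)\ge c'\|\theta\|^2$ for all $\theta\in C$ with $\|\theta\|\ge r$.

Take an integer $j\ge2\mu/c'$. On an open ball centered at $0$ and containing $C$, set $V(\theta)=\|\theta\|^2[1+(\|\theta\|/r)^{2j}]$. Then $\nabla V(\theta)=2[1+(j+1)(\|\theta\|/r)^{2j}]\theta$. Since $1+(j+1)z\ge j(1+z)/2$ for $z\ge1$, we obtain
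$$\nabla V(\theta)^\top\nabla L(\theta)\ge2(\mu-\epsilon)V(\theta)\qquad(\theta\in C).$$

Extend $V$ to a twice continuously differentiable function on $\mathbb R^p$ that is a nondecreasing function of $\|\theta\|$ and has bounded Hessian. Then $V(\Pi_Cy)\le V(y)$. By Taylor's formula, the expectation in the lemma is at most $[1-2(\mu-\epsilon)\gamma]V(\theta)+\gamma^2F(\theta,\gamma)$, where
$$F(\theta,\gamma)=\mathrm E\int_0^1(1-s)\,g(\theta)^\top\nabla^2V\big(\theta-s\gamma g(\theta)\big)g(\theta)\,ds .$$
The function $F$ is bounded for $\theta\in C$. It tends to $\sigma^2$ as $(\theta,\gamma)\to0$, by Assumption A1(iii), dominated convergence and $\nabla^2V(0)=2I$. So $F\le\sigma^2+\epsilon$ when $\|\theta\|\le r_1$ and $\gamma\le\bar\gamma$, for suitable $r_1,\bar\gamma>0$. For $\|\theta\|>r_1$, decreasing $\bar\gamma$ ensures $\gamma^2F\le2\epsilon\gamma V(\theta)$. ∎

Put $\tilde\gamma_t=(\mu-2\epsilon)\gamma_t$ and $v_t=(\mu-2\epsilon)^2\mathrm EV(\theta_t)/(\sigma^2+\epsilon)$. When $\gamma_t\le\bar\gamma$, Lemma A.5 gives
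$$v_t\le(1-2\tilde\gamma_t)v_{t-1}+\tilde\gamma_t^2.\tag{A.5}$$

For part (i), take $w_T=1$ and $\tilde\gamma_t=1/(t+t_0)$ with $t_0$ large. Writing $j=t+t_0$, we get $j(j-1)v_t\le(j-1)(j-2)v_{t-1}+1$. Hence $\limsup_TTv_T\le1$. Letting $\epsilon\to0$ proves (i).

For part (ii), let $e$ be a unit eigenvector of $G$ for $\mu$, and let $0<\vartheta<\pi/4$. Choose $p$ linearly independent vectors within angle $\vartheta$ of $e$, such that the cone $D$ they generate has $e$ in its interior. Since $(G-\mu I)e=0$, all $x,y\in D$ satisfy
$$x^\top y\ge\cos(2\vartheta)\|x\|\|y\|,\qquad x^\top(G-\mu I)y\le\|G\|\sin^2(\vartheta)\|x\|\|y\| .$$
Thus $\mu_D\to\mu$ as $\vartheta\to0$.

Take the simplex $C=\{x\in D:e^\top x\le r\}$. The variable $e^\top g(0)$ is centered and nondegenerate, so $\Pr(e^\top g(0)\le-2c_1)\ge2c_1$ for some $c_1>0$. By mean-square continuity, Assumption A2(iii) holds for small $r$. This proves (ii), and the final assertion follows from Theorem 1. ∎

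### A.4. Proof of Theorem 3

Let $\ell=\|G\|\ge\kappa$. Let $y_t=(I-\gamma_tG)y_{t-1}+\gamma_tGZ_t$ be the unprojected iterates, with $y_0=\theta_0$. The matrices $I-\gamma_tG$ have nonnegative entries, and $\Pi_C$ can only increase the second coordinate. By induction, $\theta_t\ge y_t$ coordinatewise. Hence $\theta_t^{(2)}\ge\max\{y_t^{(2)},0\}$.

The vector $y_t$ is Gaussian, and $\mathrm Ey_t^{(2)}\ge\prod_{s\le t}(1-\gamma_s\ell)\ge0$. Its covariance is $\sum_{s\le t}\gamma_s^2G\prod_{s<j\le t}(I-\gamma_jG)^2$. Since $\kappa\ge1$, the leading unit eigenvector of $G$ has squared second coordinate at least $1/2$. Therefore $\mathrm E(y_t^{(2)})^2\ge v_t/2$, where now
$$v_0=1,\qquad v_t=(1-\gamma_t\ell)^2v_{t-1}+\gamma_t^2\ell>0 .$$
The positive part of an $N(m,s^2)$ variable with $m\ge0$ has mean at least $m/2+s/\sqrt{2\pi}\ge\sqrt{(m^2+s^2)/(2\pi)}$. It follows that
$$\mathrm E\theta_t^{(2)}\ge\sqrt{v_t/(4\pi)}.\tag{A.6}$$

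Next we use $1/(x+y)\le z^2/x+(1-z)^2/y$, valid for $x,y>0$ and real $z$. Taking $z=(1-\gamma_t\ell)^{3/2}\in[1-3\gamma_t\ell/2,\,1]$ gives
$$\frac1{v_t}\le\frac{1-\gamma_t\ell}{v_{t-1}}+\frac{9\ell}4 .$$
The same inequality is immediate when $\gamma_t\ell\in\{0,1\}$. Summing and using $\ell\ge1$, we get
$$\sum_{t=1}^T\frac{\gamma_t}{v_{t-1}}\le1+\frac{9T}4.\tag{A.7}$$

The first coordinate is never projected, so
$$\mathrm E\theta_t^{(1)}=(1-\gamma_t)\mathrm E\theta_{t-1}^{(1)}+\gamma_t\varrho\sqrt\kappa\,\mathrm E\theta_{t-1}^{(2)} .$$
Thus $\mathrm E\theta_t^{(1)}$ is a convex combination of $1$ and the positive numbers $\varrho\sqrt\kappa\,\mathrm E\theta_{s-1}^{(2)}$, $1\le s\le t$. The $s$th of these has weight at most $\gamma_s$. Jensen's inequality for $x\mapsto x^{-2}$, with (A.6) and (A.7), gives
$$\big(\mathrm E\theta_t^{(1)}\big)^{-2}\le1+\frac{4\pi+9\pi T}{\varrho^2\kappa}\qquad(0\le t\le T).$$
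The claimed bound therefore holds for each iterate, and hence for every weighted average. ∎

### A.5. Proof of Theorem 4

*Part (i).* Fix $\epsilon$ as in Lemma A.5 and $q\ge2$. Put $\delta=\log(1+q^2\Lambda)$ and assume $T\ge4\delta$. Take $w_T=1$ and $\gamma_t=d_t/(\mu-2\epsilon)$, where
$$d_1=\frac{\min\{1/2,(\mu-2\epsilon)\bar\gamma\}}\Lambda,\qquad d_{t+1}=d_t\Big(1-\frac{d_t}q-\frac\delta T\Big).$$

Under the rates $\lambda\gamma$, inequality (A.5) holds with $\tilde\gamma_t=\lambda d_t\le1/2$. Since $\lambda\ge1$, we have $\tilde\gamma_{t+1}\ge\tilde\gamma_t-\tilde\gamma_t^2/q-\delta\tilde\gamma_t/T$. Hence $\bar v_t=[\tilde\gamma_{t+1}+\delta/(2T)]/(2-1/q)$ satisfies $(1-2\tilde\gamma_t)\bar v_{t-1}+\tilde\gamma_t^2\le\bar v_t$. Comparing with (A.5), we obtain
$$\sup_{1\le\lambda\le\Lambda}v_T\le\frac{\Lambda d_{T+1}+\delta/(2T)}{2-1/q}+v_0\exp\Big(-2\sum_{t=1}^Td_t\Big).$$

The recursion gives $1/d_{t+1}\ge(1+\delta/T)/d_t+1/q$. Therefore
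$$\limsup_{T\to\infty}T\Lambda d_{T+1}\le\frac{\Lambda q\delta}{\exp(\delta)-1}=\frac\delta q .$$
Since $1-x\ge\exp(-2x)$ on $[0,1/2]$, it also gives $d_{T+1}/d_1\ge\exp(-2\sum_td_t/q-2\delta)$. So $\exp(-2\sum_td_t)=O(T^{-q})$. Consequently,
$$\limsup_{T\to\infty}\mathcal R_T(C,\Lambda)\le\frac{\sigma^2+\epsilon}{(\mu-2\epsilon)^2}\cdot\frac{1/2+1/q}{2-1/q}\,\log(1+q^2\Lambda).$$
Divide by $\log\Lambda$, and let $\Lambda\to\infty$, $q\to\infty$ and $\epsilon\to0$ in that order.

*Part (ii).* Fix $\epsilon$ and $M$, and take $A$ from Lemma A.4. Fix an integer $J\ge1$ and put $n=4T/\log\Lambda$. Consider any tuning $(\gamma,w)$.

Draw $\lambda$ with $\log\lambda$ uniform on $[0,\log\Lambda]$. Independently, draw an index $t$ with distribution $w$. We write $\Pr'$ and $\mathrm E'$ for these draws, which do not involve the data. Lemma A.4 will be applied to the rates $\lambda\gamma$, and $W_t$, $\beta_t$ and regularity refer to those rates. We keep $u_s=\nu\sum_{i\le s}\gamma_i$ and write $z_s=\lambda(u_t-u_s)$.

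*Step 1: choice of $(a_s)$.* Define *anchors* $t_0=0$ and $t_j=\min\{s:w_0+\cdots+w_s\ge j/J\}$ for $1\le j\le J$. Let $t^-$ be the last anchor not exceeding $t$. The indices strictly between two consecutive anchors have total weight at most $1/J$, and those after $t_J$ have weight zero. Hence
$$\mathrm E'(t-t^-)\le T/J.\tag{A.8}$$

For $s\le t_J$, let $s^+$ be the first anchor with $s^+\ge s$, and set
$$a_s=f\big(\lambda(u_{s^+}-u_s)\big),\qquad f(z)=4z\exp(-z).$$
Set $a_s=0$ for $s>t_J$. On $[0,\infty)$, the function $f$ satisfies
$$0\le f\le2,\qquad |f'|\le4,\qquad \int_0^\infty f(z)\exp(-z)\,dz=1,\qquad \int_0^\infty f(z)^2\,\frac{dz}z=4 .$$
The last identity gives $\mathrm E'a_s^2\le4/\log\Lambda$, so
$$\mathrm E'\sum_sa_s^2\le n.\tag{A.9}$$

*Step 2: exceptional events.* Define
$$\begin{aligned}E_1&=\Big\{\textstyle\sum_sa_s^2>Mn\Big\},\\E_2&=\{1/M\le z_{t_j}\le M\text{ for some anchor }t_j\le t\},\\E_3&=\{t\text{ is regular and }z_{t^-}>M\}.\end{aligned}$$
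By (A.9), $\Pr'(E_1)\le1/M$. Since $\log\lambda$ is uniform, $\Pr'(E_2)\le2(J+1)\log M/\log\Lambda$.

To bound $\Pr'(E_3)$, take $T$ so large that $\nu A/\sqrt n\le1/2$. On $E_3$, the intervals $[z_s,z_{s-1}]$ with $z_s\in[1,3]$ cover $[3/2,3]$. So the sum of $\nu\lambda\gamma_s$ over these indices is at least $1$. By regularity and the Cauchy–Schwarz inequality, there are at least $n/(\nu A)^2$ such indices. All of them lie in $(t^-,t]$.

For fixed $s$ and $t$, the probability that $z_s\in[1,3]$ is at most $\log3/\log\Lambda$. Markov's inequality and (A.8) give
$${\Pr}'(E_3)\le\frac{(\nu A)^2}n\cdot\frac TJ\cdot\frac{\log3}{\log\Lambda}\le\frac{(\nu A)^2}J .$$

*Step 3: a bound on $\beta_t$.* Suppose $t$ is regular and neither $E_2$ nor $E_3$ occurs. Then $z_{t^-}<1/M$. We claim that $a_s\ge f(z_s)-4/M$ for all $s\in W_t$.

If $z_s<1/M$, the right side is negative. If $z_s\ge1/M$, then $s<t^-$, so $s^+\le t$ and $z_{s^+}\le z_s\le M$. Since $E_2$ fails, $z_{s^+}<1/M$. Hence $a_s=f(z_s-z_{s^+})\ge f(z_s)-4/M$, which proves the claim.

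For $M\ge6$,
$$\int_0^M[f(z)-4/M]\exp(-z)\,dz\ge1-(2M+1)\exp(-2M)-4/M>1-5/M .$$
By (A.4), $\beta_t\ge1-5/M$ for all large $T$, uniformly over tunings. The same bound holds trivially when $t$ is not regular.

*Step 4: conclusion.* Apply Lemma A.4 for each $\lambda$ outside $E_1$, and average over $\lambda$. By (A.9) and Jensen's inequality, $\mathrm E'(\sum_sa_s^2/n)^{1/2}\le1$. The bounds in Steps 2 and 3 do not depend on the tuning. So, for all large $T$,
$$(1+2\epsilon)\bigg[\frac{4\mathcal R_T(C,\Lambda)}{\log\Lambda}\bigg]^{1/2}\ge\frac{(1-\epsilon)^2\sigma}{\mu_D+3\epsilon}\bigg[1-\frac6M-\frac{(\nu A)^2}J-\frac{2(J+1)\log M}{\log\Lambda}\bigg].$$
The constant $A$ does not depend on $J$ or $\Lambda$. Let $T$, $\Lambda$, $J$ and $M$ tend to infinity in that order, and then let $\epsilon\to0$. ∎
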